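# Structure estimation in Ising models from local separation alone: The exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local separation criterion of Anandkumar, Tan, Huang and Willsky requires that a few nodes block the short paths between two given nodes. We determine how strong the edge potentials of an Ising model can be when separation is all that is known about its graph. For separators of size $\eta\ge3$, the threshold is

$$
J^*(\eta)=\frac14\log\frac{\eta^{\eta}(\eta-2)^{\eta-2}}{(\eta-1)^{2\eta-2}}.
$$

Below it, a graph on $p$ nodes can be recovered from $O(J_{\min}^{-2}\log p)$ samples, provided that paths of up to logarithmic length are blocked. The degrees and the signs of the potentials are arbitrary. Above it, even with exact separators, the minimax sample complexity is $\exp(\Theta(p^\beta))$, where $\beta=\log(\eta-1)/\log(2\eta-2)$. The proof rests on a sharp bound for conditional odds ratios in terms of vertex connectivity, for which a hierarchical lattice is extremal.

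*Keywords:* Ising models, graphical model selection, vertex connectivity, hierarchical lattices.

## 1. Introduction

Conditional independence tests are a basic tool for estimating the graph of an Ising model. Anandkumar, Tan, Huang and Willsky [1] identified a property that keeps these tests small: any two nonadjacent nodes should have a set of at most $\eta$ nodes blocking all paths of length at most $\gamma$ between them. The appeal of this criterion is that it does not mention degrees.

Degrees return in a second hypothesis of [1], that the edge potentials lie below a threshold $J^*$ depending on the graph ensemble. The finite thresholds computed there have order $1/\Delta$, where $\Delta$ is a maximum or an average degree. They vanish as the degrees grow. This suggests a question.

> *Does the separation criterion have a threshold of its own, depending only on $\eta$, and what is its value?*

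One might expect the answer to be zero, because nodes of large degree destroy the usual uniqueness conditions. For exact separators one might instead expect it to be infinite, as it is for bounded degrees, because the tests then have no bias. We show that it is positive and finite, and we compute it.

The difficulty is that a test needs all configurations of the tested nodes to occur. Two nodes with a separator of size three can be joined by order $\sqrt p$ edge-disjoint paths, and these can force their spins to agree in almost every sample.

### 1.1. Summary of results

We impose separation on adjacent pairs as well, disregarding the edge between them. Section 2.2 explains why this is needed. Throughout, $\eta\ge3$ and

$$
J^*=\frac14\log\frac{\eta^{\eta}(\eta-2)^{\eta-2}}{(\eta-1)^{2\eta-2}},
\qquad
\beta=\frac{\log(\eta-1)}{\log(2\eta-2)}. \tag{1}
$$

For $\eta=3$ we have $J^*=\frac14\log\frac{27}{16}\approx0.1308$ and $\beta=\frac12$. For large $\eta$, $J^*\sim1/(4\eta)$.

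Our main result is a correlation inequality (Theorem 1). With exact separators and $|J_{ij}|\le J^*$, every conditional odds ratio of two spins is at most $((\eta-1)/(\eta-2))^2$, whatever the degrees, signs and external fields. In zero field, the supremum of $|\mathbb E X_iX_j|$ over these models is exactly $1/(2\eta-3)$. If the bound $J^*$ is increased by any amount, the supremum jumps to $1$.

For fixed bounds $J_{\min}\le|J_{ij}|\le J_{\max}$ and exact separators, we then obtain the minimax sample complexity (Theorems 2–4):

$$
n^*(p)=
\begin{cases}
\Theta(\log p), & J_{\max}\le J^*,\\[2pt]
\exp(\Theta(p^{\beta})), & J_{\max}>J^*.
\end{cases} \tag{2}
$$

The threshold is the same for local separators when $\gamma$ is a sufficiently large multiple of $\log p$. This order of $\gamma$ cannot be reduced.

### 1.2. Related work

Trees can be learned regardless of their degrees [5], and graphs of bounded degree can be learned at any fixed temperature [2, 3]. The general guarantees of Vuffray et al. [16] and Klivans and Meka [8] are exponential in the *width* $\max_i(|h_i|+\sum_j|J_{ij}|)$ or in a degree bound for it. Larger widths can be handled for certain random potentials [4]. In our families the potentials are arbitrary and the width can have order $p$.

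The closest algorithmic work is that of Wu, Srikant and Ni [17]. They separate adjacent as well as nonadjacent pairs, and they introduce the min–max test that we use. Their general theorem assumes a gap between the test statistics of edges and nonedges. They verify this gap for bounded degrees and for Erdős–Rényi graphs. We determine when separation itself supplies it.

Lower bounds based on strongly correlated pairs go back to Santhanam and Wainwright [12]. Shanmugam et al. [14] apply this method to graphs with few short paths, and Scarlett and Cevher [13] to a sparse separator class. The bound in [14] for graphs with at most $\eta$ paths between any two nodes becomes large at potentials beyond order $\eta^{-1/2}$, but it stays logarithmic in $p$ for fixed $\eta$.

Bounding a correlation by a sum over a separator is the idea of the Simon–Lieb inequality [10, 15] for zero-field attractive models. Our Lemma 1 is an analogue for odds ratios, of the kind used to bound confounding in epidemiology; see Yanagawa [18]. Jackson and Sokal [7] replace maximum degree by maximum local *edge* connectivity, which is unbounded here. Our extremal graphs are hierarchical lattices [9]. For $\eta=3$, their recursion and its transition were studied by Hinczewski and Berker [6]. The new point is that no graph with the same separator size has an earlier transition.

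## 2. System model

### 2.1. Ising models

Let $G$ be a simple graph on a set $V$ of $p$ nodes. We observe $n$ independent samples from

$$
P(x)\propto\exp\Big(\sum_{ij\in G}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V.
$$

We put $J_{ij}=0$ for nonedges. For $U\subseteq V\setminus\{i,j\}$, the *effective potential* is a quarter of the conditional log odds ratio:

$$
K_{ij}(x_U)=\frac14\sum_{y,z=\pm1}yz\,\log P(X_i=y,\ X_j=z,\ X_U=x_U). \tag{3}
$$

We write $K_{ij}$ when $U$ is empty. Deleting the edge $ij$ subtracts exactly $J_{ij}$ from (3). In zero field, $\mathbb E X_iX_j=\tanh K_{ij}$.

Zero-field effective potentials add under parallel composition. Under series composition they combine by

$$
u*v:=\operatorname{atanh}(\tanh u\tanh v)=\frac12\log\frac{\cosh(u+v)}{\cosh(u-v)}.
$$

This operation is nondecreasing in each of $u,v\ge0$.

### 2.2. Graph families

**Definition 1 (Hereditary local separation).** A graph belongs to $\mathcal H(p;\eta,\gamma)$ if, for all $i\ne j$, some set $S_\gamma(i,j)\subseteq V\setminus\{i,j\}$ of at most $\eta$ nodes meets every $i$–$j$ path of length between $2$ and $\gamma$.

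Equivalently, every subgraph satisfies the criterion of [1] in its path form. By Menger's theorem, $\mathcal H(p;\eta,\infty)$ consists of the graphs containing no subdivision of $K_{2,\eta+1}$.

Some condition on adjacent pairs is necessary. Two cliques of size $p/2$ joined by one edge have separators of size one for all nonadjacent pairs. At any fixed positive potential, however, each clique is aligned with overwhelming probability, and the joining edge cannot be located from polynomially many samples.

## 3. Method and guarantees

### 3.1. Assumptions

**(A1)** *Separation:* $G\in\mathcal H(p;\eta,\gamma)$.

**(A2)** *Edge potentials:* $0<J_{\min}\le|J_{ij}|\le J_{\max}$ on every edge.

**(A3)** *No frozen spins:* $\mu\le P(X_i=1)\le1-\mu$ for all $i$, where $0<\mu\le\frac12$.

**(A4)** *Subcriticality:* either $\gamma=\infty$ and $J_{\max}\le J^*$, or

$$
J_{\max}<J^*\quad\text{and}\quad\gamma\ge C_0\log(p/J_{\min}),
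$$

where $C_0=C_0(\eta,J_{\max})$ is chosen in Section 6.2.

Assumption (A3) holds with $\mu=\frac12$ in zero field. Without it, a strong field could hide all edges at a node.

### 3.2. Odds ratio thresholding

Let $\widehat K_{ij|U}$ be the value of (3) under the empirical distribution, with all entries of $x_U$ equal to $1$. Set it to zero if one of the four cells is empty. We insert this statistic in the test of [17].

> **Algorithm 1.** Declare $ij$ an edge if and only if
> $$\min_{|S|\le\eta}\ \max_{|T|\le\eta}\ \big|\widehat K_{ij|S\cup T}\big|>J_{\min}/2,$$
> where $S$ and $T$ range over subsets of $V\setminus\{i,j\}$.

For fixed $\eta$, the running time is $O(np^{2\eta+2})$.

#### 3.2.1. Guarantees up to the threshold

**Theorem 1 (Degree-free bound on effective potentials).** *Assume (A1), (A2) and (A4). For arbitrary external fields and all $i,j,U,x_U$,*

$$
|K_{ij}(x_U)|\le\frac12\log\frac{\eta-1}{\eta-2}. \tag{4}
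$$

*Moreover,*

$$
|K_{ij}(x_U)-J_{ij}|\le\frac{J_{\min}}{8p}\qquad\text{whenever }U\supseteq S_\gamma(i,j). \tag{5}
$$

**Theorem 2 (Structural consistency).** *There is an absolute constant $C$ such that, under (A1)–(A4), Algorithm 1 returns $G$ with probability at least $1-\delta$ whenever*

$$
n\ge(C/\mu)^{2\eta+2}\,J_{\min}^{-2}\log(p/\delta).
$$

The proofs are in Sections 6 and 7.

**Remarks.**

(1) *Behavior at the threshold.* The sample bound does not deteriorate as $J_{\max}$ increases to $J^*$. For exact separators it holds at $J^*$ itself.

(2) *Attractive models.* If all $J_{ij}\ge0$, the conditional variation distance test (CVDT) of [1] also succeeds under (A1)–(A4). For fixed $\eta$ and $\mu$ it needs $O(J_{\min}^{-2}\log p)$ samples; see Section 7. By Theorem 4, it therefore reaches the information-theoretic threshold.

*Proof outline.* We condition on the nodes of a separator one at a time. Each node $s$ contributes at most a series composition of the effective potentials of $(i,s)$ and $(s,j)$ in smaller graphs. Used directly, this gives a recursion with $\eta$ terms, which misses the threshold.

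To save one term, we use the nodes already conditioned on. If they contain a path joining the current pair, one node of that pair's separator has already been spent. It turns out to be enough to track such paths of length at most four, and this is why the argument also works for local separators.

#### 3.2.2. Guarantees beyond the threshold

**Theorem 3 (Arbitrary potentials).** *Assume (A1)–(A3) with $\gamma=\infty$. There is $C=C(\eta)$ such that Algorithm 1 returns $G$ with probability at least $1-\delta$ whenever*

$$
n\ge C\mu^{-2\eta-2}\exp(CJ_{\max}p^\beta)\,\min(J_{\min},1)^{-2}\log(p/\delta).
$$

The proof, in Section 8, shows that two nodes of such a graph are joined by at most $O(p^\beta)$ edge-disjoint paths.

### 3.3. Examples of graph families

**Example 1 (Hubs).** A graph with at most one node of degree greater than $\eta$ lies in $\mathcal H(p;\eta,\infty)$, since the neighbors of a low-degree node give a separator. Wheels are examples. Identifying one node of one member with one node of another gives a member again, so there can be many hubs.

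**Example 2 (Hierarchical lattices).** A *2-tree* is built from an edge by repeatedly adding a node adjacent to both ends of an existing edge. In a 2-tree, nonadjacent nodes have a separator of size two. Since the graph is chordal, the common neighbors of two adjacent nodes block all other paths between them. Hence a 2-tree with at most $\eta$ triangles on each edge lies in $\mathcal H(p;\eta,\infty)$.

Put $b=\eta-1$, and let $\Gamma_0$ be an edge between two terminals. To form $\Gamma_{k+1}$, place in parallel one edge and $b$ branches, each consisting of two copies of $\Gamma_k$ in series. Then $\Gamma_k$ is a 2-tree on at most $2+(2b)^k$ nodes. Its terminal edge lies in at most $b$ triangles, and every other edge in at most $b+1=\eta$.

### 3.4. Comparison with previous results

On a wheel with constant potentials, the width-based guarantees [8, 16] require $\exp(\Omega(p))$ samples. On $\Gamma_k$ they require $\exp(\Omega(p^\beta))$ samples, however small the constant. Theorem 2 requires $O(\log p)$ samples in both cases when $J_{\max}\le J^*$.

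Compared with [1], Theorem 2 needs neither a degree-dependent threshold nor generic potentials. The finite-sample bound of [1] involves the smallest probability $P_{\min}$ of a configuration on $\eta+1$ nodes. In our zero-field families, $J^*$ is exactly the point beyond which $P_{\min}$ ceases to be bounded away from zero.

For particular ensembles, the results of [1, 17] can allow larger potentials or smaller $\gamma$ than ours. Our result is sharp for the family defined by separation alone.

## 4. Necessary conditions for graph estimation

Let $n^*(p)$ be the least $n$ for which some estimator has error probability at most $1/3$ on every model satisfying (A1)–(A3).

**Theorem 4 (Sharpness).** *Let $\gamma$ be arbitrary, possibly infinite.*

*(i) If $J_{\max}>J^*$, then $n^*(p)\ge\exp(cp^\beta)$ for all large $p$, where $c=c(\eta,J_{\max})>0$.*

*(ii) If $J_{\max}=J^*$, the constant in (4) cannot be decreased.*

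*Both statements hold already for zero-field models in which all edge potentials equal $J_{\max}$.*

The proof is in Section 9.

**Remarks.**

(1) *The dichotomy.* Fano's inequality applied to one-edge graphs gives $n^*(p)=\Omega(J_{\min}^{-2}\log p)$, as in [12]. Together with Theorems 2–4, this proves (2).

(2) *The path threshold.* A construction from [14] shows that $\gamma$ must be at least logarithmic. Join two nodes by $\lfloor(p-2)/\gamma\rfloor$ disjoint paths of length $\gamma+1$. The graph lies in $\mathcal H(p;2,\gamma)$, with or without the direct edge. The paths give an effective potential of at least $\lfloor(p-2)/\gamma\rfloor\tanh^{\gamma+1}J_{\max}$. Thus, for fixed $J_{\max}>0$ and $a\in(0,1)$, inequality (12) below gives

$$
n^*(p)\ge\exp(p^{a-o(1)})\qquad\text{if}\quad\gamma\le\frac{(1-a)\log p}{\log\coth J_{\max}}.
$$

## 5. Conclusion

Separators of size $\eta\ge3$ guarantee logarithmic sample complexity, with no assumption on degrees, up to the potential $J^*(\eta)$ and no further. Two quantities remain undetermined for local separators: the best constant $C_0$ in (A4), and the order of $\log n^*$ above the threshold, for which we have only lower bounds.

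---

# Supplement: Proofs

## 6. Proof of Theorem 1

### 6.1. Conditioning on one node

For a subgraph $H$ of $G$, with its inherited edge potentials, let $M_H(i,j)$ be the supremum of $|K_{ij}|$ over all external fields on $H$. Conditioning on $X_s$ produces an Ising model on $H-s$ with modified fields. Hence the effective potentials conditional on $X_s$ are bounded in absolute value by $M_{H-s}$.

**Lemma 1.** *For distinct nodes $i,j,s$ of $H$,*

$$
M_H(i,j)\le M_{H-s}(i,j)+M_{H-j}(i,s)*M_{H-i}(s,j).
$$

*Proof.* Fix the fields. Up to terms depending on $x$ alone or on $y$ alone, $\log P(X_i=x,X_j=y,X_s=z)$ has the form

$$
uxy+vxz+wyz+\theta xyz+hz.
$$

The effective potentials of the three pairs, given the third spin, are $u\pm\theta$, $v\pm\theta$ and $w\pm\theta$. Therefore

$$
|u|+|\theta|\le M_{H-s}(i,j),\qquad |v|\le M_{H-j}(i,s),\qquad |w|\le M_{H-i}(s,j).
$$

Summing over $z$ gives

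$$
K_{ij}=u+\frac14\sum_{x,y=\pm1}xy\log\cosh(h+vx+wy+\theta xy).
$$

Since $\log\cosh$ is 1-Lipschitz, replacing $\theta$ by zero changes the last term by at most $|\theta|$. That term then equals

$$
\frac14\log\frac{\cosh2h+\cosh2(v+w)}{\cosh2h+\cosh2(v-w)}.
$$

Its absolute value is largest at $h=0$, where it equals $|v|*|w|$. ∎

For $W\subseteq V$ containing $i$ and $j$, write $M_W(i,j)=M_{G[W]}(i,j)$ and $R_W(i,j)=M_{G[W]-ij}(i,j)$, where $G[W]-ij$ omits the edge $ij$ if it is present. Then $M_W(i,j)\le|J_{ij}|+R_W(i,j)$.

Given $S=\{s_1,\dots,s_k\}\subseteq W\setminus\{i,j\}$, put $W_r=W\setminus\{s_1,\dots,s_{r-1}\}$. Applying Lemma 1 successively to the graphs $G[W_r]-ij$ yields

$$
R_W(i,j)\le R_{W\setminus S}(i,j)+\sum_{r=1}^kQ_r,\qquad
Q_r:=M_{W_r\setminus j}(i,s_r)*M_{W_r\setminus i}(s_r,j). \tag{6}
$$

### 6.2. Choice of constants

Recall that $b=\eta-1\ge2$. For $A>0$, define

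$$
F=A*A=\tfrac12\log\cosh2A,\qquad B=A+F,\qquad\psi(A)=A-bF.
$$

The function $\psi$ is strictly concave. Its maximum is at the point $A_*$ with $\tanh2A_*=1/b$. Let $B_*$ be the corresponding value of $B$. Direct calculation gives

$$
\psi(A_*)=J^*,\qquad B_*=\frac12\log\frac b{b-1},\qquad\tanh B_*=\frac1{2b-1}\le\frac1\eta. \tag{7}
$$

**Lemma 2.** *At $A=A_*$,*

$$
\eta\,(B*A)<A,\qquad B*B<\psi(A),\qquad B*\big(b\,(B*A)\big)<F.
$$

*Proof.* Let $t=\tanh A_*$, so that $t=(1+t^2)/(2b)>1/(2b)$. The first inequality follows from (7) and strict convexity, since $\eta\operatorname{atanh}(t/\eta)<\operatorname{atanh}t$.

For the second, put $u=1/b$. Then

$$
J^*=\frac b4\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]>\frac{bu^2}4=\frac1{4b}.
$$

On the other hand, $\operatorname{atanh}x\le x/(1-x)$ gives $B*B\le1/(4b(b-1))\le1/(4b)$.

For the third, subadditivity of $\tanh$ bounds the hyperbolic tangent of the left side by

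$$
\frac{bt}{(2b-1)^2}\le\frac t{2b}<t^2=\tanh F.\qquad∎
$$

We now choose $A\le A_*$ and $\varepsilon\ge0$ so that, with $D:=b\,(B*A)+\varepsilon$,

$$
J_{\max}+\varepsilon\le\psi(A),\quad\ 
\eta\,(B*A)+\varepsilon\le A,\quad\ 
B*B+\varepsilon\le\psi(A),\quad\ 
B*D\le F. \tag{8}
$$

If $\gamma=\infty$, take $A=A_*$ and $\varepsilon=0$.

If $\gamma<\infty$, take $A<A_*$ so close to $A_*$ that $\psi(A)>J_{\max}$ and the inequalities of Lemma 2 remain strict. Then $\tau:=\tanh B<1/\eta$. Fix $\rho\in(\eta\tau,1)$, and put

$$
m=\lfloor\gamma/2\rfloor,\qquad\varepsilon=\tau(\rho-\eta\tau)\rho^m.
$$

The numbers $A,\tau,\rho$ depend only on $\eta$ and $J_{\max}$, and $p/J_{\min}\ge2$. A sufficiently large $C_0(\eta,J_{\max})$ in (A4) therefore ensures (8), together with

$$
\gamma\ge4,\qquad p\rho^{2m}\le\varepsilon\le J_{\min}/(8p). \tag{9}
$$

### 6.3. The induction

A *$k$-detour* for $(W,i,j)$ is an $i$–$j$ path in $G$, of length between $2$ and $k$, with no interior node in $W$.

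**Proposition 1.** *For every $W\subseteq V$ and all distinct $i,j\in W$, the following hold.*

*(a) If $G[W]$ has no $i$–$j$ path of length between $2$ and $\gamma$, then $R_W(i,j)\le\varepsilon$.*

*(b) If $i,j$ are adjacent, then $M_W(i,j)\le B$. If there is a 4-detour, the bound improves to $A$.*

*(c) If $i,j$ are nonadjacent, then $M_W(i,j)\le A$. The bound $D$ holds if there is a 3-detour, and the bound $bF+\varepsilon$ holds if there is a 2-detour.*

*(d) If $\gamma<\infty$ and $d$ is the distance from $i$ to $j$ in $G[W]$, then $\tanh M_W(i,j)\le\tau\rho^{\min(d,m)-1}$.*

*Proof.* We prove all four statements together by induction on $|W|$. The terms $Q_r$ in (6) involve only proper subsets of $W$. When $|W|=2$, all the sums below are empty.

*Statement (a).* If $\gamma=\infty$, then $i$ and $j$ are disconnected in $G[W]-ij$, so $R_W(i,j)=0$.

Otherwise, their distance in that graph exceeds $2m$. Apply (6) with $S$ the set of nodes at distance exactly $m$ from $i$ in $G[W]-ij$. This set separates $i$ from $j$, so $R_{W\setminus S}(i,j)=0$. Each $s_r$ is at distance at least $m$ from both $i$ and $j$, and deleting nodes cannot decrease distances. By (d) and $\tau<\rho/3$,

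$$
Q_r\le\operatorname{atanh}(\rho^{2m}/9)\le\rho^{2m}.
$$

Hence $R_W(i,j)\le p\rho^{2m}\le\varepsilon$ by (9).

*Expansion along a separator.* For the other statements, take $S=S_\gamma(i,j)\cap W$. Statement (a) is now available for $W$ and all its subsets, and it applies to $W\setminus S$. Thus

$$
M_W(i,j)\le|J_{ij}|+\varepsilon+\sum_{r=1}^{|S|}Q_r. \tag{10}
$$

We always have $|S|\le b+1$. If there is a 4-detour, it contains a node of $S_\gamma(i,j)$ lying outside $W$, and so $|S|\le b$.

Let $\ell$ be the least length of an $i$–$j$ path in $G$ with no interior node in $W$. Thus $\ell=1$ for adjacent nodes, and $\ell=\infty$ if there is no such path. If $s_r$ is adjacent to $j$, appending the edge $js_r$ to this path gives an $(\ell+1)$-detour for $(W_r\setminus j,\,i,\,s_r)$. The same holds with $i$ and $j$ exchanged. The inductive bounds (b) and (c) therefore give:

| $s_r$ is adjacent to | General bound on $Q_r$ | Improved bound |
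|---|---|---|
| neither $i$ nor $j$ | $A*A=F$ | |
| exactly one of them | $B*A$ | $B*D\le F$, if $\ell\le2$ |
| both | $B*B$ | $A*A=F$, if $\ell\le3$ |

In particular, every $Q_r$ is at most $F$ when $\ell\le2$, and at most $B*A$ when $\ell\le3$.

*Statement (b).* Here $\ell=1$, so (8) and (10) give $M_W(i,j)\le\psi(A)+|S|F$. This is at most $B$ when $|S|\le b+1$, and at most $A$ when $|S|\le b$.

*Statement (c).* Here $J_{ij}=0$. With a 2-detour, (10) gives the bound $\varepsilon+bF$. With a 3-detour, it gives $\varepsilon+b\,(B*A)=D$.

It remains to prove the general bound $A$. If $i$ and $j$ have no common neighbor in $W$, the table and (8) give

$$
M_W(i,j)\le\varepsilon+\eta\,(B*A)\le A.
$$

If $s\in W$ is a common neighbor, then the path $i,s,j$ is a 2-detour for $(W\setminus s,i,j)$. Lemma 1, the induction hypothesis and (8) give

$$
M_W(i,j)\le(bF+\varepsilon)+B*B\le bF+\psi(A)=A.
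$$

*Statement (d).* For $d=1$ this follows from (b). Let $d\ge2$ and put $k=\min(d,m)$. The distances $d_1,d_2$ associated with the two factors of $Q_r$ satisfy $d_1+d_2\ge d$. Hence $\min(d_1,m)+\min(d_2,m)\ge k$, and by induction $\tanh Q_r\le\tau^2\rho^{k-2}$. By (10) and subadditivity of $\tanh$,

$$
\tanh M_W(i,j)\le\tau(\rho-\eta\tau)\rho^m+\eta\tau^2\rho^{k-2}\le\tau\rho^{k-1}.\qquad∎
$$

*Proof of Theorem 1.* Put $W=V\setminus U$. By (b) and (c), $|K_{ij}(x_U)|\le M_W(i,j)\le B\le B_*$, which is (4). If $U\supseteq S_\gamma(i,j)$, then (a) gives $|K_{ij}(x_U)-J_{ij}|\le R_W(i,j)\le\varepsilon$, which implies (5). ∎

## 7. Proof of Theorem 2

Put $q=2\eta+2$.

**Lemma 3.** *Assume (A1)–(A3) and (5), and suppose that $|K_{ij}(x_U)|\le L$ for all $i,j,U,x_U$. Then Algorithm 1 returns $G$ with probability at least $1-\delta$ whenever*

$$
n\ge192\,\mu^{-q}e^{2Lq(q-1)}\min(J_{\min},1)^{-2}\log\frac{2(2p)^q}{\delta}.
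$$

*Proof.* Given $X_U=x_U$, changing the value of a further conditioned spin $X_j$ changes the odds of $X_i$ by a factor of at most $e^{4L}$. Thus it changes the probability of either value of $X_i$ by at most this factor. Since $P(x_i\mid x_U)$ is an average of the two probabilities,

$$
P(x_i\mid x_U,x_j)\ge e^{-4L}P(x_i\mid x_U).
$$

By (A3) and the chain rule, every configuration on at most $q$ nodes has probability at least

$$
\pi:=\mu^qe^{-2Lq(q-1)}.
$$

There are at most $(2p)^q$ such nonempty configurations. Let $\zeta=\min(J_{\min},1)/8$. By the multiplicative Chernoff bound, all their empirical probabilities have relative error at most $\zeta$, except with probability $2(2p)^qe^{-n\pi\zeta^2/3}\le\delta$. On this event, every statistic in Algorithm 1 is within $2\zeta\le J_{\min}/4$ of its population value.

For a nonedge, choose $S=S_\gamma(i,j)$. By (5), every $T$ gives a value of at most $3J_{\min}/8$. For an edge and any $S$, choosing $T=S_\gamma(i,j)$ gives a value of at least $5J_{\min}/8$. ∎

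*Proof of Theorem 2.* By Theorem 1 we may take $L=1/(2(\eta-2))$. Then $2L(q-1)=(2\eta+1)/(\eta-2)\le7$. Hence $e^{2Lq(q-1)}\le e^{7q}$, and Lemma 3 gives the result. ∎

*The remark on attractive models.* CVDT thresholds the empirical version of

$$
\min_{|S|\le\eta}\ \min_{x_S}\ \big|P(X_i=1\mid X_j=1,x_S)-P(X_i=1\mid X_j=-1,x_S)\big|.
$$

The log odds of these two probabilities differ by $4K_{ij}(x_S)$, and the logistic function is $\frac14$-Lipschitz. For a nonedge, (5) therefore bounds the statistic by $J_{\min}/(8p)$.

For an edge, the FKG inequality in the model with that edge deleted gives $K_{ij}(x_S)\ge J_{\min}$ for all $S$ and $x_S$. Both probabilities lie in $[\pi,1-\pi]$, where $\pi=(\mu e^{-7})^q$. The statistic is thus at least $4\pi(1-\pi)J_{\min}\ge2\pi J_{\min}$. For large $p$, the threshold $\pi J_{\min}$ succeeds, by the same concentration argument with $\zeta$ a small multiple of $\pi J_{\min}$.

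## 8. Proof of Theorem 3

Let $\lambda_H(i,j)$ be the largest number of edge-disjoint $i$–$j$ paths in $H$. Call $(H,i,j)$ *extendable* if adding a new node $w$, adjacent to $i$ and $j$, gives a graph with no subdivision of $K_{2,\eta+1}$.

We use the following sufficient condition. Suppose that $H$ is a subgraph of a graph with no such subdivision, and that the larger graph has an $i$–$j$ path of length at least two with interior outside $H$. Then $(H,i,j)$ is extendable, because this path is a subdivision of the path $i,w,j$.

**Lemma 4.** *There is $C_1=C_1(\eta)$ such that every extendable triple with $N\ge1$ edges satisfies $\lambda_H(i,j)\le C_1N^\beta-1$.*

*Proof.* Since $(2b)^{1-\beta}=2$, we may define $C_1>0$ by

$$
C_1\big(1-\tfrac12(2b-1)^{1-\beta}\big)=2.
$$

We use induction on $N$. Let $S$ be a minimum separator of $i$ and $j$ in $H-ij$. Extendability and Menger's theorem give $|S|\le b$. Let $V_i$ and $V_j$ be the components of $i$ and $j$ in $H-ij-S$. By minimality, each node of $S$ has a neighbor in both.

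Take $k\ge\lambda_H(i,j)-1$ edge-disjoint $i$–$j$ paths in $H-ij$. From each, retain the initial segment up to its first node in $S$ and the final segment from its last node in $S$. Group these $2k$ edge-disjoint segments by their pairs of endpoints. There are $r\le2b$ groups. Their unions have $N_1,\dots,N_r$ edges, with $\sum_aN_a\le N$ and each $N_a<N$.

Each union, with its two endpoints, is extendable. For the endpoints $i,s$, an outside path runs from $s$ through $V_j$ to $j$, and then through $w$ to $i$. The other case is symmetric. Induction and concavity now give

$$
2k\le\sum_{a=1}^r(C_1N_a^\beta-1)\le C_1r^{1-\beta}N^\beta-r.
$$

If $r=2b$, then $k+1\le C_1N^\beta-b+1\le C_1N^\beta-1$. If $r<2b$, the choice of $C_1$ gives $k+1\le(C_1-2)N^\beta+1\le C_1N^\beta-1$. ∎

**Lemma 5.** *If $G\in\mathcal H(p;\eta,\infty)$, then $\lambda_G(i,j)\le C_2p^\beta$ for all $i\ne j$, where $C_2=C_2(\eta)$.*

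*Proof.* For $Z\subseteq V$, let $\partial Z$ be the set of nodes of $Z$ having a neighbor outside $Z$. Choose a largest connected set $Z$ such that

$$
j\in Z,\qquad i\notin Z,\qquad|\partial Z|\le\eta+1.
$$

The set $\{j\}$ qualifies, so $Z$ exists. For $t\in\partial Z$, put $H_t=G[(V\setminus Z)\cup\{t\}]$. We claim that $(H_t,i,t)$ is extendable.

Suppose not. After a path $i,w,t$ is added to $H_t$, some nodes $u,v$ are joined by $\eta+1$ internally disjoint paths of length at least two. The node $w$ has degree two, so it is neither $u$ nor $v$. One of the paths must use $w$, since $H_t\subseteq G$. Write this path as $u,\dots,i,w,t,\dots,v$, allowing $u=i$ or $t=v$. In particular $u\ne t$, so $u\notin Z$.

The other $\eta$ paths lie in $H_t$. The set $T=S_\infty(u,v)$ must therefore consist of one interior node from each of them. It follows that $T$ avoids the path through $w$, and hence also avoids $Z$.

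Let $Y$ be the component of $v$ in $G-uv-T$. It contains $t$, and therefore all of $Z$. It does not contain $i$, which lies in the component of $u$. Every node of $T$ has a neighbor in $Y$. Thus $Y\cup T$ is connected, omits $i$, strictly contains $Z$, and has its boundary inside $T\cup\{v\}$. This contradicts the choice of $Z$ and proves the claim.

Stopping each $i$–$j$ path at its first node in $Z$ and applying Lemma 4, we get

$$
\lambda_G(i,j)\le\sum_{t\in\partial Z}\lambda_{H_t}(i,t)\le(\eta+1)\,C_1|E(G)|^\beta.
$$

Mader's theorem [11] states that for every $r$ there is $c_r$ such that a graph on $p$ nodes with no subdivision of $K_r$ has at most $c_rp$ edges. It applies to $G$ with $r=\eta+3$ and completes the proof. ∎

*Proof of Theorem 3.* By Lemma 5 and the edge form of Menger's theorem, $i$ and $j$ can be disconnected by deleting at most $C_2p^\beta$ edges. This deletion makes $K_{ij}(x_U)$ zero. The normalizing constant cancels in (3), and the deletion changes each of the four unnormalized log weights by at most $C_2J_{\max}p^\beta$. Hence

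$$
|K_{ij}(x_U)|\le C_2J_{\max}p^\beta.
$$

Since $\gamma=\infty$, the left side of (5) is zero. Lemma 3 now applies with $L=C_2J_{\max}p^\beta$. ∎

## 9. Proof of Theorem 4

Give every edge of $\Gamma_k$ the potential $J=J_{\max}$, with zero field, and let $\kappa_k$ be the effective potential between the terminals. The series and parallel rules give $\kappa_0=J$ and

$$
\kappa_{k+1}=J+b\,(\kappa_k*\kappa_k)=\kappa_k+J-\psi(\kappa_k). \tag{11}
$$

*Part (i).* If $J>J^*$, then (7) and (11) give $\kappa_{k+1}-\kappa_k\ge J-J^*$. So $\kappa_k$ eventually exceeds $\log2$. Since $x*x\ge x-\frac12\log2$ and $b\ge2$, we also have

$$
\kappa_{k+1}-\log2\ge b\,(\kappa_k-\log2).
$$

Consequently $\kappa_k\ge c'b^k$ for some $c'=c'(\eta,J)>0$. Choose the largest $k$ with $2+(2b)^k\le p$, and add isolated nodes to reach $p$ nodes. As $b=(2b)^\beta$, we get $\kappa_k\ge c''p^\beta$.

Now consider any two zero-field models $P$ and $P'$ satisfying (A1)–(A3), where $P$ is obtained from $P'$ by adding an edge $ij$ of positive potential. Let $\kappa'$ be the effective potential of $(i,j)$ under $P'$. The likelihood ratio depends only on $X_iX_j$, so the total variation distance between the models is

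$$
P'(X_i\ne X_j)-P(X_i\ne X_j)\le\frac1{1+e^{2\kappa'}}\le e^{-2\kappa'}.
$$

With $n$ samples, the error probabilities of any estimator under the two models sum to at least $1-ne^{-2\kappa'}$. Therefore

$$
n^*(p)\ge\tfrac13e^{2\kappa'}. \tag{12}
$$

Apply this to $\Gamma_k$ with and without its terminal edge. Both graphs lie in $\mathcal H(p;\eta,\infty)$, and $\kappa'=\kappa_k-J$. This proves (i). It also shows that the terminal correlation tends to $1$.

*Part (ii).* If $J=J^*$, the map $x\mapsto J+b\,(x*x)$ is increasing on $[0,\infty)$, lies on or above the diagonal, and has $A_*$ as its only fixed point. Since $\kappa_0<A_*$, the sequence $\kappa_k$ increases to $A_*$.

Add to $\Gamma_{k+1}$ one more branch, consisting of two copies of $\Gamma_k$ in series. The terminal edge now lies in $\eta$ triangles, so the graph is still covered by Example 2. Its terminal effective potential converges to

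$$
A_*+A_**A_*=B_*=\frac12\log\frac{\eta-1}{\eta-2}.
$$

Its terminal correlation converges to $\tanh B_*=1/(2\eta-3)$. ∎

## References

[1] Anandkumar, A., Tan, V. Y. F., Huang, F. and Willsky, A. S. (2012). High-dimensional structure estimation in Ising models: Local separation criterion. *Ann. Statist.* **40** 1346–1375.

[2] Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proc. STOC*. arXiv:1411.6156.

[3] Bresler, G., Mossel, E. and Sly, A. (2008). Reconstruction of Markov random fields from samples: Some observations and algorithms. In *Proc. APPROX–RANDOM*.

[4] Chandrasekaran, G. and Klivans, A. (2025). Learning the Sherrington–Kirkpatrick model even at low temperature. In *Proc. STOC*.

[5] Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* **14** 462–467.

[6] Hinczewski, M. and Berker, A. N. (2006). Inverted Berezinskii–Kosterlitz–Thouless singularity and high-temperature algebraic order in an Ising model on a scale-free hierarchical-lattice small-world network. *Phys. Rev. E* **73** 066126.

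[7] Jackson, B. and Sokal, A. D. (2007). Maxmaxflow and counting subgraphs. arXiv:math/0703585.

[8] Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proc. FOCS*.

[9] Kaufman, M. and Griffiths, R. B. (1981). Exactly soluble Ising models on hierarchical lattices. *Phys. Rev. B* **24** 496–498.

[10] Lieb, E. H. (1980). A refinement of Simon's correlation inequality. *Comm. Math. Phys.* **77** 127–135.

[11] Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* **174** 265–268.

[12] Santhanam, N. and Wainwright, M. J. (2009). Information-theoretic limits of selecting binary graphical models in high dimensions. arXiv:0905.2639.

[13] Scarlett, J. and Cevher, V. (2016). On the difficulty of selecting Ising models with approximate recovery. arXiv:1602.03647.

[14] Shanmugam, K., Tandon, R., Dimakis, A. G. and Ravikumar, P. (2014). On the information theoretic limits of learning Ising models. arXiv:1411.1434.

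[15] Simon, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* **77** 111–126.

[16] Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Proc. NIPS*.

[17] Wu, R., Srikant, R. and Ni, J. (2012). Learning loosely connected Markov random fields. arXiv:1204.5540.

[18] Yanagawa, T. (1984). Case-control studies: Assessing the effect of a confounding factor. *Biometrika* **71** 191–194.
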